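# Locking Thresholds in Discrete-Time Event-Triggered Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the relative thresholds $\rho\in(0,1)$ at which the discrete-time event-triggered extremum seeking scheme of Rodrigues, Oliveira, Krstić and Allgöwer converges for all sufficiently small sampling periods and all dither phases. We treat the exact, noise-free loop on a scalar quadratic map with nonzero extremum value, for small gain and small dither amplitude $a$. After each zero crossing of the dither, the events follow a Josephus-type recursion. Convergence holds if and only if this recursion forgets the position of the sampling grid, a property we call locking. At a locking threshold, the input converges locally and exponentially to an $\mathcal O(a)$ neighborhood of the optimizer. Locking thresholds have measure zero. The only one in $[1/4,1)$ is the golden-section value $(3-\sqrt5)/2$, and the plastic number gives another just below $1/4$. For almost every threshold there are arbitrarily fast sampling rates at which every solution, even one started at the optimizer, leaves a fixed neighborhood of it.

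## I. Introduction

This paper asks how far the convergence guarantee for discrete-time event-triggered extremum seeking (ES) in [1] can be taken. That scheme combines classical ES [2] with a relative triggering rule [3], following the continuous-time design [4]. Theorem 1 of [1] asserts exponential convergence to an $\mathcal O(a+\epsilon)$ neighborhood of the optimizer when the sampling period $\epsilon$ is small, and [5] extends the assertion to several inputs. Both proofs analyze a trigger driven by the averaged gradient estimate. The implemented trigger is driven by the oscillating estimate.

We analyze the implemented loop for thresholds $\rho<1$, a nonzero extremum value, and small amplitude and gain. The estimate of [1] for the non-averaged signals fails for almost every $\rho\in(0,1/2)$, although these thresholds meet its hypotheses. An estimate of the same form, with the same order of decay rate and residual $\mathcal O(a)$, holds uniformly in the dither phase exactly at the locking thresholds (Theorem 1). These form a nonempty null set, which we determine completely on $[1/4,1)$ (Theorem 2).

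The closest non-averaged results are the continuous-time small-gain analyses [6], [7], which add a positive offset to the trigger. The sufficient conditions of [6] require a relative threshold below $1/48$ and an initial error smaller than $a$. The residual bound there contains a term of order $\rho|Q^*|/(a|H^*|)$. The hybrid design [8] uses a filter and an absolute threshold. We keep the trigger of [1] unchanged and obtain a necessary and sufficient condition, with a threshold and a region of attraction that do not shrink with $a$.

Relative triggers are known to accumulate events near zeros of the monitored signal; see [9], and [6] for ES. Sampling removes the accumulation, but the first few samples after a zero then fix the held values for the whole half-period. The resulting recursion is a shifted form of the Josephus iteration of Odlyzko and Wilf [10], from whom we take the idea of its growth constant. Similar dependence on a vanishing regularization occurs in singular differential equations [11]. Our two locking examples use the known phenomenon that iterated floor functions with algebraic multipliers can satisfy linear recurrences [12].

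## II. Preliminaries

**Notation.** For $\rho\in(0,1)$ put
$$r=\frac1{1-\rho},\qquad q=\frac1{1+\rho},\qquad b=\frac1\rho-1,\qquad \beta=\frac1b=r-1 .$$
For $z,z'>0$ let $\operatorname{dist}(z,z')=\min_{n\in\mathbb Z}|\ln(z/z')-n\ln r|$. We write $z\equiv z'$, and call the two numbers *congruent*, when this distance is zero. The fractional part of $x$ is $\{x\}$.

**Definition 1 (Ladder).** A *ladder* from $x>0$ is a sequence with $x_0=x$ and
$$x_{n+1}-x_n\in\mathbb Z,\qquad rx_n\le x_{n+1}\le rx_n+1 .$$
If $x_n\notin b\mathbb Z$, this forces $x_{n+1}=x_n+\lceil x_n/b\rceil$. If $x_n\in b\mathbb Z$, then $x_n$ is a *tie*. A tie is *early* if $x_{n+1}=rx_n$ and *late* if $x_{n+1}=rx_n+1$. A ladder is *simple* if the type of its successive ties changes at most once.

Since $rb=b+1$, the sequence $x_nr^{-n}$ is nondecreasing and $(x_n+b)r^{-n}$ is nonincreasing. Their common limit $\kappa$ is the *constant* of the ladder, and
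$$x_n\le\kappa r^n\le x_n+b. \tag{1}$$
If $x<x'$, then $\lfloor x/b\rfloor+1\le\lceil x'/b\rceil$. Hence two ladders with different starting points keep their order, and the gap between them never decreases. It grows by at least one whenever a multiple of $b$ lies strictly between them.

Call $x$ *generic* if $x\notin\frac12\mathbb Z+b\mathbb Z$. The ladder from a generic point has no ties. We write $\kappa(x)$ for the constant of a tie-free ladder from $x$, so $\kappa$ is nondecreasing. Statements about $\kappa$ on an interval refer to its generic points.

**Definition 2 (Locking).** A threshold is *weakly locking*, written $\rho\in\mathcal W$, if all values of $\kappa$ on $(0,1)$ are congruent. It is *locking*, written $\rho\in\mathcal L$, if all simple ladders from points of $(0,1]$ have congruent constants. Thus $\mathcal L\subset\mathcal W$.

**Lemma 1.**

(a) If $\rho\notin\mathcal W$, then $\kappa(x)\not\equiv\kappa(x+\frac12)$ for some generic $x\in(0,\frac12)$.

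(b) If $\rho\in\mathcal W$, then $b\ge1$, and there are $\kappa_0>0$ and $x_*\in(0,1]$ such that $\kappa=\kappa_0$ on $(0,x_*)$ and $\kappa=r\kappa_0$ on $(x_*,x_*+1)$. A ladder from $(0,1]$ whose constant is not congruent to $\kappa_0$ starts at $x_*$ and has both an early and a late tie. Every irrational element of $\mathcal W$ lies in $\mathcal L$.

*Proof.* (a) Suppose the congruence always holds, and take generic $x<x'<\frac12$. The successor of $x$ exceeds $1$, so
$$\kappa(x)\le\kappa(x')\le\kappa(x+\tfrac12)\le\kappa(x'+\tfrac12)\le r\kappa(x).$$
The middle term equals one of the two ends. In either case $\kappa(x')\equiv\kappa(x)$, so $\rho\in\mathcal W$.

(b) If $b<1$, take generic $x<b<x'$ close to $b$. Their successors are $x+1$ and $x'+2$, and (1) gives $\kappa(x)<\kappa(x')<r\kappa(x)$. Hence $b\ge1$.

For $x<b$ we have $\kappa(x+1)=r\kappa(x)$. On $(0,1)$ the values of $\kappa$ are congruent and at least $1/r$, so there is a smallest one, $\kappa_0$. Monotonicity gives the first claim with $x_*=\sup\{x:\kappa(x)=\kappa_0\}$. It also determines the constant of every ladder from $(0,1]\setminus\{x_*\}$.

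A ladder from $x_*$ with no late tie is the termwise limit of the ladders from generic $x\uparrow x_*$. By (1), its constant is $\kappa_0$. Likewise, one with no early tie has constant $r\kappa_0$. Finally, two ties on one ladder differ by an integer, which makes $b$ rational. ∎

## III. Problem Formulation

We consider the static map
$$Q(\theta)=Q^*+\frac{H^*}{2}(\theta-\theta^*)^2 .$$

### A. Tuning Law and Event-Triggering Mechanism

With $\phi_k=\omega\epsilon k+\phi_0$, the loop is
$$\theta[k]=\hat\theta[k]+a\sin\phi_k,\qquad \hat G[k]=a\sin\phi_k\;Q(\theta[k]),\qquad \hat\theta[k+1]=\hat\theta[k]-\epsilon Kh[k]. \tag{2}$$
The held estimate starts at $h[0]=\hat G[0]$ and obeys
$$h[k]=\begin{cases}\hat G[k]&\text{if } |h[k-1]-\hat G[k]|>\rho|\hat G[k]|\quad\text{(an event)},\\ h[k-1]&\text{otherwise.}\end{cases} \tag{3}$$
For $\phi_0=0$ and $\rho=\sqrt\sigma/\alpha$, this is the scheme of [1], with no term neglected. The one-input case of [5] is the same loop with a rescaled gain.

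With $m=1-\epsilon a^2H^*K/2$, Assumption 1 of [1] reads $0<|m|<1$ and $\alpha>\sqrt{2+14m^2}/(1+m)$. The right side is at least $\sqrt7/2$, so $\rho<1$ for $\sigma\in(0,1)$. It is below $2$ when $0<m<1$. Thus, for small $\epsilon$, the choice $\alpha=2$, $\sigma=4\rho^2$ is allowed for every $\rho\in(0,1/2)$.

**Assumption 1.** We have $0<\rho<1$, $H^*K>0$ and $Q^*\neq0$. The radius $R>0$ is such that $Q$ has no zero on $\mathcal I=[\theta^*-R,\theta^*+R]$.

If $Q^*H^*>0$, then $R$ is arbitrary. Replacing $(Q,K)$ by $(-Q,-K)$ if necessary, we take $H^*,K>0$. Put
$$\Omega=\omega\epsilon,\qquad \mu=|K|/\omega,\qquad N=2\pi/\Omega .$$
The number $N$ of samples per dither period need not be an integer.

Throughout, $\mu\le1$, and $a$ and $\Omega$ are small. Smallness bounds and the constants in $\mathcal O(\cdot)$ depend only on $\rho$, $Q$ and $R$ unless stated otherwise. We follow a solution only while $\hat\theta$ stays in a fixed compact interval that contains $\mathcal I$ in its interior and contains no zero of $Q$.

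### B. The Closed Loop over a Half-Wave

The $i$th *half-wave* consists of the samples with $t=\phi_k-i\pi\in(0,\pi]$. It is positive or negative according to $\varsigma=(-1)^i$. Its first sample lies at $t=\Omega U$, where the *offset* $U\in(0,1]$ satisfies
$$U=\phi_0/\Omega-iN/2\pmod 1. \tag{4}$$
Let $\vartheta$ be the value of $\hat\theta$ at that sample, and set
$$\lambda=\frac{aQ'(\vartheta)}{Q(\vartheta)},\qquad\Lambda=\varsigma\lambda,\qquad\eta=\mu|\lambda|+a^2 .$$
All three are $\mathcal O(a)$.

Extend $\hat\theta$ to $t\in[0,\pi]$ by linear interpolation, keeping it constant before the first sample. By (3), $|h-\hat G|\le\rho|\hat G|$ at every sample, so $\hat\theta'(t)=\mathcal O(\mu at)$. At the samples, $\hat G=\varsigma aQ(\vartheta)g(t)$, where
$$g(t)=\sin t\,\bigl(1+\Lambda\sin t+\chi(t)\bigr),\qquad
\chi=\frac{Q'(\vartheta)(\hat\theta-\vartheta)+\frac{H^*}2(\hat\theta-\vartheta+\varsigma a\sin t)^2}{Q(\vartheta)}. \tag{5}$$
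Here $\chi(0)=0$ and $\chi'(t)=\mathcal O(\eta t)$. Consequently $|g'|\le2$, and $g'$ has the sign of $\cos t$ outside an $\mathcal O(\eta)$ neighborhood of $\pi/2$. Moreover,
$$g(t)=t\bigl(1+\Lambda t+\mathcal O(t^2)\bigr). \tag{6}$$

Write $\bar h=h/(\varsigma aQ(\vartheta))$, and let $S=\Omega\sum\bar h$, summed over the half-wave. The half-wave changes $\hat\theta$ by $-\varsigma\mu aQ(\vartheta)S=\mathcal O(\mu a)$. A *period* is a positive half-wave followed by a negative one, distinguished by superscripts $\pm$. With $\vartheta$, $\lambda$ and $\eta$ taken from the first of them, the period changes $\hat\theta$ by
$$\Delta\hat\theta=-\mu aQ(\vartheta)\bigl(S^+-S^-+\mathcal O(\eta)\bigr). \tag{7}$$

The first sample of a half-wave is an event, because $\rho<1$ and the previous held value is zero or has the opposite sign. A later event is *rising* if $g>r\bar h$ and *falling* if $g<q\bar h$, where $\bar h$ is the previous held value. We count the first event as rising. The *level* of an event is the value of $g$ there.

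Let $w(v)=v\arccos v$, and define the continuous function
$$J(u)=\rho\sum_{j\ge0}w(ur^{-j})+\rho\sum_{j\ge1}w(uq^j),\qquad 1/r\le u\le1 .$$

**Lemma 2.** In a half-wave, all rising events precede all falling events. There are $\mathcal O(\ln(1/\Omega))$ events, their levels have sum $\mathcal O(1)$, and the first and last levels are $\mathcal O(\Omega)$. The rising levels $u_0<\dots<u_T=u$ and the falling levels $d_1>d_2>\cdots$ satisfy
$$u_n\le ur^{n-T}\le u_n+2b\Omega,\qquad d_j=uq^j+\mathcal O(\Omega), \tag{8}$$
$$M/r\le u\le M,\qquad M=1+\Lambda+\mathcal O(\eta+\Omega), \tag{9}$$
where $M$ is the largest sample of $g$. If event $l$ has phase $t_l$ and level $v_l$, and $s_l=\sin t_l$, then
$$S=\rho\sum_lv_l\arccos s_l+\mathcal O\bigl(\eta+\Omega\ln(1/\Omega)\bigr),\qquad v_l=s_l\bigl(1+\Lambda s_l+\mathcal O(\eta)\bigr). \tag{10}$$
In particular, if $\bar u$ is the point of $[1/r,1]$ nearest to $u$, then
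$$S=J(\bar u)+\mathcal O(\sqrt a+\sqrt\Omega). \tag{11}$$

*Proof.* After each sample, $q\bar h\le g\le r\bar h$. This gives (9) and shows that the last level is $\mathcal O(\Omega)$. The first level is at most $2\Omega$.

At a rising event other than the first, $g$ exceeds its previous sample, so $t\le\pi/2+\mathcal O(\eta+\Omega)$. A falling event needs $g$ to have dropped by the factor $q$ from an earlier value. By (5), this happens only beyond a fixed positive distance after $\pi/2$. This proves the ordering.

Since $|g'|\le2$,
$$ru_n<u_{n+1}\le ru_n+2\Omega,\qquad qd_j-2\Omega\le d_{j+1}<qd_j\qquad(d_0=u).$$
Iteration gives (8) and bounds the sum of the levels. All samples except the first and last have $g\ge\Omega/2$, which bounds the number of events.

The same inequalities show that $\bar h$ jumps by $\rho v_l+\mathcal O(\Omega)$ at a rising event and by $-\rho v_l+\mathcal O(\Omega)$ at a falling one. The first jump is counted from zero. Summation by parts gives
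$$S=\sum_l(\text{jump at }t_l)(\pi/2-t_l)+\mathcal O(\Omega).$$
Now (10) follows from $|\pi/2-t_l|=\arccos s_l$ and the locations of the two kinds of events.

For (11), substitute (8) and (9) into (10). The function $w$ is Hölder continuous with exponent $1/2$ on $[0,1]$ and Lipschitz on $[0,1/2]$, and only $\mathcal O(1)$ levels exceed $1/4$. ∎

Extend $J$ from $(1/r,1]$ to a function $\Psi$ on $(0,\infty)$ by requiring $\Psi(rz)=\Psi(z)$.

**Lemma 3.** If $\kappa^+\not\equiv\kappa^-$, then $B(\ell)=\Psi(\ell\kappa^+)-\Psi(\ell\kappa^-)$ takes both signs at points $\ell$ with $\ell\kappa^\pm\not\equiv1$.

*Proof.* Let $D(u)=\rho\sum_{j\ge1}w(uq^j)$. Since $w(1)=0$, we have $J(1)-J(1/r)=D(1)-D(1/r)$. The function $w$ is concave, so for $0<u<1$,
$$uD'(u)=\sum_{j\ge1}(uq^{j-1}-uq^j)\,w'(uq^j)\ge\int_0^uw'(v)\,dv=w(u)>0 .$$
Therefore
$$J(1)>J(1/r), \tag{12}$$
and $\Psi$ jumps exactly at the powers of $r$. As a function of $\ln\ell$, $B$ is periodic and piecewise continuous with mean zero. It has a nonzero jump at $\ell=1/\kappa^+$, so it takes both signs on open sets. ∎

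### C. The Limit of Fast Sampling

**Lemma 4.** Take any sequence of half-waves with $\Omega\to0$. The other parameters may vary along it. Along a subsequence, the offsets converge modulo $1$ to some $x_0\in(0,1]$, and there is a ladder from $x_0$ whose constant $\kappa$ satisfies
$$\operatorname{dist}(u,\Omega\kappa)\to0. \tag{13}$$
If $\Lambda\to\Lambda_\infty\ne0$, this ladder is simple. If in addition $U=x_0+\Omega\nu_0\pmod1$ for a fixed $\nu_0$, then a tie at $y$ is early when $r\Lambda_\infty y^2>\nu_0$ and late when $r\Lambda_\infty y^2<\nu_0$.

*Proof.* Pass to a subsequence on which $U$ converges. If $U\to0$, the second sample is eventually a rising event by (6). In that case discard the first event and put $x_0=1$. In all cases the initial event lies at $t=\Omega(x_0+\nu)$, with $\nu\to0$.

The inequality $u_{n+1}\le ru_n+2\Omega$ shows that $T\to\infty$, and that $t/\Omega$ stays bounded at the $n$th rising event for each fixed $n$. After a diagonal extraction, that event eventually lies at $\Omega(x_n+\nu)$, where $x_n-x_0$ is a fixed integer. By (6), $u_n/\Omega\to x_n$. The triggering rule gives
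$$g(\Omega(x_{n+1}+\nu-1))\le ru_n<g(\Omega(x_{n+1}+\nu)),$$
so $(x_n)$ is a ladder. By (8), every limit point of $u/(\Omega r^T)$ lies in $[x_nr^{-n},(x_n+2b)r^{-n}]$. Letting $n\to\infty$ proves (13).

A tie at $y$ is early exactly when the following quantity is eventually positive:
$$\ln\frac{g(\Omega(ry+\nu))}{r\,g(\Omega(y+\nu))}=\frac{r-1}{ry}\bigl(r\Lambda\Omega y^2-\nu\bigr)+\mathcal O_y(\nu^2+\Omega^2).$$
This expansion follows from (6) and proves the last claim. For simplicity of the ladder, divide by the norm of $(\Lambda\Omega,\nu)$ and extract a limiting unit vector $(A_1,A_2)$. The error term disappears because $\Lambda_\infty\neq0$. The sign of $rA_1y^2-A_2$ then decides each tie at which it is nonzero. This function of $y>0$ is monotone and has at most one zero, so the ladder is simple. ∎

## IV. Stability Analysis

Theorem 1 shows that locking is necessary and sufficient for convergence under all fast sampling.

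**Theorem 1.** Consider (2)–(3) under Assumption 1.

(i) Let $\rho\in\mathcal L$. There are $a_0,\mu_0,\gamma,C>0$, and for each $a\in(0,a_0]$ a number $\Omega_0(a)>0$, such that
$$|\theta[k]-\theta^*|\le e^{-\gamma\epsilon a^2H^*Kk}\,|\hat\theta[0]-\theta^*|+Ca,\qquad k\ge0, \tag{14}$$
for all $\mu\le\mu_0$, all $\Omega\le\Omega_0(a)$, all phases $\phi_0$ and all $\hat\theta[0]\in\mathcal I$.

(ii) Let $\rho\notin\mathcal L$ and $0<R_1<R$. For every sufficiently small $a$, depending also on $R_1$, and every $\mu\in(0,1]$, there are arbitrarily small $\Omega$ with the following property. For a suitable phase, the estimate $\hat\theta$ started at one of the points $\theta^*\pm R_1$ satisfies $|\hat\theta-\theta^*|\ge R_1/2$ for as long as it remains in $\mathcal I$.

(iii) Let $\rho\notin\mathcal W$. For every sufficiently small $a$ and every $\mu\in(0,1]$, there is a set of real $N$ of positive lower density for which $\hat\theta$ leaves $\mathcal I$, whatever the initial condition and the phase.

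Taking $R_1$ small in (ii) excludes every local, phase-uniform bound of the form (14), even with an overshoot constant, a slower rate and residual $\mathcal O(a+\epsilon)$. Part (iii) applies to $\phi_0=0$ and $\hat\theta[0]=\theta^*$. It therefore contradicts estimate (45) of [1] for every $\rho\in(0,1/2)\setminus\mathcal W$.

*Proof.* We first compare the two halves of a period, and then prove (i), (iii) and (ii) in that order.

### A. Matched Half-Waves Recover the Gradient

For a period, put $\xi=\eta+\operatorname{dist}(u^+,u^-)+\Omega\ln(1/\Omega)$. We claim that, for some $c_0>0$ and for $c_1=\rho/(4r^3)$,
$$\xi\le c_0|\lambda|\quad\Longrightarrow\quad\operatorname{sgn}(\lambda)(S^+-S^-)\ge c_1|\lambda|. \tag{15}$$
The value of $\lambda$ changes by $\mathcal O(\mu a^2)$ between the two half-waves. Hence (9) and (10) hold for them with $\Lambda=\pm\lambda$ and the same $\eta$. Exchanging their roles if necessary, assume $\lambda>0$. For small $c_0$ and $a$, (9) gives
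$$(1+\lambda)/r\le u^+/u^-\le r^{3/2}.$$
So $\ln(u^+/u^-)$ is within $\xi$ of either $\ln r$ or $0$.

In the first case, (9) forces $u^+=1+\mathcal O(a)$ and $u^-=1/r+\mathcal O(a)$. By (11) and (12), $S^+-S^-$ exceeds a positive constant. This proves (15) in that case.

In the second case, pair the events of the two half-waves by their position relative to the top event. By (8), unpaired events have level $\mathcal O(\Omega)$, and paired ones satisfy $v^+=v^-(1+\mathcal O(\xi))+\mathcal O(\Omega)$. The second formula in (10) then gives, for a constant $C'$,
$$s^--s^+\ge\lambda(s^+)^2-C'\xi .$$
If $s^-\ge s^+$, then $\arccos s^+-\arccos s^-\ge s^--s^+$. Otherwise $(s^+)^2\le C'c_0\le1/4$, and this difference is at least $2(s^--s^+)$. In both situations,
$$v^+\arccos s^+-v^-\arccos s^-\ge\lambda v^+(s^+)^2-\mathcal O(\xi v^++\Omega).$$
At the top event, $v^+(s^+)^2\ge1/(2r^3)$. Summing over the pairs gives $S^+-S^-\ge\rho\lambda/(2r^3)-\mathcal O(\xi)$, and (15) follows for small $c_0$.

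### B. Practical Exponential Stability

Let $\rho\in\mathcal L$, with $\kappa_0$ as in Lemma 1. The number $|\lambda|$ is at least a constant times $a|\vartheta-\theta^*|$. We can therefore choose $\mu_0$ small and $C_1$ large so that, whenever $\mu\le\mu_0$ and $|\vartheta-\theta^*|\ge C_1a$:

- $\eta\le c_0|\lambda|/2$;
- the $\mathcal O(\eta)$ term in (7) is at most $c_1|\lambda|/2$;
- $\lambda$ changes by at most $|\lambda|/2$ between the two half-waves.

We also require $|\Delta\hat\theta|\le C_1a$ in every period.

Fix $a$. On periods with $|\vartheta-\theta^*|\ge C_1a$, the quantity $|\Lambda|$ is bounded away from zero. Every limiting ladder in Lemma 4 is then simple, so its constant is congruent to $\kappa_0$. The lemma applies to arbitrary sequences, so $\operatorname{dist}(u^\pm,\Omega\kappa_0)\to0$ uniformly over these periods as $\Omega\to0$. Thus (15) applies for $\Omega\le\Omega_0(a)$.

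Let $z_j=|\vartheta-\theta^*|$ at the start of the $j$th complete period. Since $Q(\vartheta)\lambda=aH^*(\vartheta-\theta^*)$, equations (7) and (15) give
$$z_{j+1}\le\max\bigl\{(1-\tfrac12c_1\mu a^2H^*)z_j,\ 2C_1a\bigr\}.$$
Within a period, and before the first complete one, $\hat\theta$ moves by $\mathcal O(\mu a)$. By induction it stays within $\mathcal O(a)$ of $\mathcal I$, where our estimates are valid. At least $\Omega k/(2\pi)-2$ periods are complete at time $k$, and $\mu\Omega=\epsilon K$. This proves (14) with $\gamma=c_1/(4\pi)$.

### C. Escape of All Solutions

Suppose $x^\pm\in(0,1]$ have tie-free ladders with constants $\kappa^+\not\equiv\kappa^-$. Choose $\ell$ as in Lemma 3, with $B=B(\ell)\neq0$. We claim that there is $\delta>0$ such that
$$\Delta\hat\theta=-\mu aQ(\vartheta)B',\qquad|B'-B|\le|B|/2, \tag{16}$$
whenever $a$, $\Omega$ and $\operatorname{dist}(\Omega,\ell)$ are at most $\delta$, and the offsets $U^\pm$ are within $\delta$ of $x^\pm$ modulo $1$.

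Otherwise, take counterexamples with $\delta\to0$. The ladders from $x^\pm$ are unique, so Lemma 4 gives $\operatorname{dist}(u^\pm,\ell\kappa^\pm)\to0$ along a subsequence. Since $\ell\kappa^\pm\not\equiv1$, equations (9) and (11) give $S^\pm\to\Psi(\ell\kappa^\pm)$. Then (7) yields (16), a contradiction.

Now let $\rho\notin\mathcal W$, and take $x^+=x$ and $x^-=x+\frac12$ from Lemma 1(a). Choose an integer $n_*$ with $n_*\mu a|B|\min_{\mathcal I}|Q|>4R$. Consider the numbers
$$N=n+\zeta,\qquad n\text{ odd},\qquad 0<\zeta\le\frac{\delta}{2(n_*+1)},$$
for which $\Omega\le\delta$ and $\operatorname{dist}(\Omega,\ell)\le\delta$. The last condition holds on a geometric sequence of intervals of fixed relative length, so these $N$ have positive lower density.

By (4), $U^+$ decreases by $\zeta$ in each period and $U^-=U^++\frac12-\frac\zeta2$, both modulo $1$. For any phase, there are therefore $n_*$ consecutive periods with $U^\pm$ within $\delta$ of $x^\pm$. If $\hat\theta$ remained in $\mathcal I$, then (16) would move it by more than $2R$ in one direction during those periods. This proves (iii).

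### D. Necessity of Locking

If $\rho\notin\mathcal W$, take a large odd $N$ with $\operatorname{dist}(\Omega,\ell)\le\delta$, and choose the phase so that $U^\pm=x^\pm$. Then (16) holds in every period. Starting on the side of $\theta^*$ toward which the drift points proves (ii).

Now let $\rho\in\mathcal W\setminus\mathcal L$. By Lemma 1(b), some simple ladder from $x_*$ has constant $\kappa_1\not\equiv\kappa_0$. Its ties change type exactly once, between consecutive ties $y<y'$.

The ratio $Q'/Q$ has opposite signs on the two sides of $\theta^*$. Choose $\theta_1=\theta^*\pm R_1$ so that $\lambda_1=aQ'(\theta_1)/Q(\theta_1)$ is positive if $y'$ is early and negative if $y'$ is late. Choose a closed interval $\mathcal J\subset\mathcal I$, centered at $\theta_1$, of length less than $R_1/2$ and independent of $a$, on which
$$y/y'<\lambda/\lambda_1<y'/y .$$
Put $\nu_0=r\lambda_1yy'$. On $\mathcal J$, the expression $r\lambda z^2-\nu_0$ has the sign of $-\lambda_1$ for $0<z\le y$, and the sign of $\lambda_1$ for $z\ge y'$.

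Apply Lemma 3 to $\kappa^+=\kappa_1$ and $\kappa^-=\kappa_0$, choosing $\ell$ so that $-Q^*B$ has the sign of $\theta_1-\theta^*$. Let $N\to\infty$ through odd integers with $\operatorname{dist}(\Omega,\ell)\to0$. Choose the phase so that $U^+=x_*+\Omega\nu_0$ modulo $1$.

By Lemma 4, positive half-waves with $\vartheta\in\mathcal J$ can have only the prescribed ladder as their limit. The negative offsets tend to $x_*+\frac12$ modulo $1$, where every ladder has constant congruent to $\kappa_0$. By (11), uniformly for $\vartheta\in\mathcal J$,
$$S^+-S^-=B+\mathcal O(\sqrt a)+o(1).$$
For small $a$ and large $N$, every period starting in $\mathcal J$ therefore moves $\hat\theta$ away from $\theta^*$. The motion within a period is $\mathcal O(a)$, so an estimate started at $\theta_1$ cannot cross the inner half of $\mathcal J$. This proves (ii). ∎

With the phase used in [1], the parity of $N$ can decide the outcome.

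**Corollary 1.** Let Assumption 1 hold, with $\rho$ irrational and $\phi_0=0$. For small $a$ and $\mu$, estimate (14) holds for all sufficiently large even $N$, depending on $a$. If $\kappa(1)\not\equiv\kappa(\frac12)$, there is also a set of odd $N$ of positive lower density for which every solution leaves $\mathcal I$, for all small $a$ and all $\mu\in(0,1]$.

*Proof.* The ladders from $1$ and $\frac12$ have no ties, since $b$ is irrational. For even $N$ all offsets equal $1$, so Part B applies with $\kappa(1)$ in place of $\kappa_0$. For odd $N$ the offsets alternate between $1$ and $\frac12$, so (16) applies in every period whenever $a$, $\Omega$ and $\operatorname{dist}(\Omega,\ell)$ are at most $\delta$. ∎

## V. Analysis of the Locking Thresholds

Let $\varphi=(1+\sqrt5)/2$, and let $\psi=1.324717\ldots$ be the plastic number, the real root of $\psi^3=\psi+1$. Put
$$\rho_{\rm g}=1-\frac1\varphi=\frac{3-\sqrt5}2=0.38196\ldots,\qquad\rho_{\rm p}=1-\frac1\psi=0.24512\ldots$$

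**Theorem 2.**

(a) The thresholds $\rho_{\rm g}$ and $\rho_{\rm p}$ are locking. The thresholds $\frac12,\frac13,\frac14,\dots$ are weakly locking.

(b) $\mathcal W\cap[\frac14,1)=\{\frac14,\frac13,\rho_{\rm g},\frac12\}$ and $\mathcal L\cap[\frac14,1)=\{\rho_{\rm g}\}$.

(c) For almost every $\rho\in(0,1)$, $\kappa(1)\not\equiv\kappa(\frac12)$. Both $\mathcal W$ and $\mathcal L$ have measure zero.

*Proof.* Call an open interval *flat* if $\kappa$ is constant on it. By (1), a flat interval has length at most $b$. The *successor* of $(x,x')$ is
$$\bigl(x+\lfloor x/b\rfloor+1,\ x'+\lceil x'/b\rceil\bigr).$$
Its length exceeds that of $(x,x')$ by the number of multiples of $b$ in $(x,x')$. By monotonicity, the successor of a flat interval is flat. Conversely, an interval whose iterated successors have bounded length is flat.

### A. Existence

If $b$ is an integer, all successors of $(0,1)$ are unit intervals with integer endpoints. Hence $\rho=1/(b+1)\in\mathcal W$.

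If $b>1$, every generic ladder from $(0,1)$ passes through $(b,b+1)$. Define
$$m_0=0,\qquad m_{n+1}=m_n+2+\lfloor\beta m_n\rfloor .$$
All successors of $(b,b+1)$ have length one if and only if
$$\{\beta m_n\}\le1-\beta\qquad\text{for all }n, \tag{17}$$
and they are then the intervals $(b+m_n,b+m_n+1)$. Thus (17) implies $\rho\in\mathcal W$.

Take integers $P_n$ with $P_1=P_0+2$, and put $e_n=P_{n+1}-rP_n$. Then
$$\beta(P_n-P_0)-(P_{n+1}-P_n-2)=e_0-e_n .$$
If $0\le e_0-e_n\le1-\beta$ for all $n$, induction gives $m_n=P_n-P_0$ and $\{\beta m_n\}=e_0-e_n$. Hence (17) holds.

For $r=\varphi$, use the Fibonacci numbers $P_n=3,5,8,13,\dots$. Here $e_n=e_0(-1/\varphi)^n$ with $e_0=0.1458\ldots$. So $0\le e_0-e_n<0.24<1-\beta$.

For $r=\psi$, use $P_n=5,7,9,12,16,\dots$, with $P_{n+3}=P_{n+1}+P_n$. To four decimals,
$$e_0=0.3764,\quad e_1=-0.2730,\quad e_2=0.0775,\quad e_3=0.1034,\quad1-\beta=0.6753 .$$
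The factorization $z^3-z-1=(z-r)(z^2+rz+1/r)$ gives $e_{n+2}+re_{n+1}+e_n/r=0$. Consequently $V_n=e_{n+1}^2+re_{n+1}e_n+e_n^2/r$ satisfies $V_{n+1}=V_n/r$. For $n\ge2$,
$$0.316\,e_n^2\le(1/r-r^2/4)\,e_n^2\le V_n\le V_2<0.026 .$$
Thus $|e_n|<0.29$ for every $n\ge1$, which gives $0\le e_0-e_n<0.67<1-\beta$.

Both thresholds are irrational, so both are locking by Lemma 1(b).

### B. Classification for $\rho\ge1/4$

Let $\rho\in\mathcal W$ with $b\le3$ not an integer. By Lemma 1(b), $b>1$ and $(x_*,x_*+1)$ is flat. Taking successors gives a flat interval $(c,c+1)$ with $b-1<c\le b$. No flat interval can have length $3$.

*Case $c<b$.* The successor $(c+1,c+3)$ has length $2$. Hence $2<b<3$, and neither this interval nor any later one may contain a multiple of $b$. Since $c+1<2b$, we need $c+3\le2b$. The next interval is $(c+3,c+5)$, and $c+5>2b$ forces $c+3=2b$. Its successor is $(2b+3,2b+5)$, which avoids $4b$ only if $b\ge5/2$. The next interval is then $(2b+7,2b+9)$. It contains $5b$, a contradiction.

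*Case $c=b$ and $2<b<3$.* The successor $(b+2,b+3)$ contains $2b$, and the next one, $(b+4,b+6)$, contains $3b$. This produces length $3$, a contradiction.

*Case $c=b$ and $1<b<2$.* All successors must have length one, so (17) holds. At $m_1=2$ it gives $\beta\le2/3$. At $m_2=5$ it gives $\beta\ge3/5$, so $\lfloor5\beta\rfloor=3$. In particular, $\{\beta m_n\}\in[0,0.4]$ for every $n$.

Compare with $\beta^*=1/\varphi$ and its sequence $m_n^*=0,2,5,10,18,\dots$. By Part A, for $n\ge2$ we have $\{\beta^*m_n^*\}\in[0.09,0.19]$ and $m_{n+1}^*\le2m_n^*$. Suppose that $m_n=m_n^*$ and $\lfloor\beta m_n\rfloor=\lfloor\beta^*m_n\rfloor$, as is true for $n=2$. Then $m_{n+1}=m_{n+1}^*$ and $|\beta-\beta^*|m_n\le0.31$. Therefore
$$\beta m_{n+1}-\lfloor\beta^*m_{n+1}\rfloor\in[-0.53,\,0.81].$$
This number lies in $\mathbb Z+[0,0.4]$, so the integer parts agree at $n+1$ too. By induction, $|\beta-\beta^*|m_n\le0.31$ for all $n\ge2$. Hence $\beta=\beta^*$, which determines $\mathcal W\cap[\frac14,1)$.

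It remains to show that $b=1,2,3$ are not locking. The table lists two simple ladders from $1$ in each case.

| $b$ | All ties early | First tie late, the others early |
|---|---|---|
| 1 | 1, 2, **4, 8** | 1, 3, **6** |
| 2 | 1, 2, 3, 5, 8, 12, **18, 27** | 1, 2, 4, 6, 9, 14, **21** |
| 3 | 1, 2, 3, 4, 6, 8, 11, 15, 20, 27, 36, 48, 64, 86, **115, 154** | 1, 2, 3, 5, 7, 10, 14, 19, 26, 35, 47, 63, 84, 112, **150** |

In each row, the bold entry on the right lies between the two on the left, at distance greater than $b$ from both. By (1), the two constants are not congruent.

### C. Measure Zero

Let $\beta$ be irrational, suppose $\kappa(1)\equiv\kappa(\frac12)$, and let $(x_n)$ be the ladder from $1$. After a shift of index, (1) shows that the two ladders stay within distance $b$. Their gap is nondecreasing and at least $\frac12$, and their order is fixed. Eventually, therefore, no multiple of $b$ lies between them. So either $\{\beta x_n\}\ge\beta/2$ for all large $n$, or $\{\beta x_n\}\le1-\beta/2$ for all large $n$.

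Fix an integer $X_0\ge1$ and a rational $\tau>0$. Define $X_n(\beta)$ by $X_{n+1}=X_n+1+\lfloor\beta X_n\rfloor$. Let $E$ be the Borel set of irrational $\beta>0$ with $\{\beta X_n(\beta)\}\ge\tau$ for all $n$. Define $E'$ in the same way with $\{\beta X_n(\beta)\}\le1-\tau$. Countably many such sets cover the parameters above, so it suffices to show that $E$ and $E'$ are null.

Fix $\beta_0\in E$ and $n$, and write $X_i=X_i(\beta_0)$. Let $\beta_1$ be the least number above $\beta_0$ such that $\beta_1X_i\in\mathbb Z$ for some $i\le n$. Then $\beta_1-\beta_0\le1/X_n$.

For $\beta\in[\beta_1,\beta_1+\tau/X_n)$, take the first $i\le n$ with $\lfloor\beta X_i\rfloor\ne\lfloor\beta_0X_i\rfloor$. Then $X_i(\beta)=X_i$, and $\lfloor\beta X_i\rfloor\ge\beta_1X_i$ by the choice of $\beta_1$. Hence $\{\beta X_i\}<\tau$, so this whole interval misses $E$. Since $X_n\to\infty$, the point $\beta_0$ is not a density point of $E$. By the Lebesgue density theorem, $E$ is null.

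For $E'$, take the largest such $\beta_1$ below $\beta_0$ and use the interval $(\beta_1-\tau/X_n,\beta_1)$. At the first differing index, $\lfloor\beta X_i\rfloor+1\le\beta_1X_i$, so $\{\beta X_i\}>1-\tau$. Thus $E'$ is null as well.

Finally, an irrational $\rho\in\mathcal W$ is locking and so satisfies $\kappa(1)\equiv\kappa(\frac12)$. Hence $\mathcal W$ is null. ∎

## VI. Worked Example

To illustrate the two behaviors, take $Q(\theta)=1+\theta^2/2$, any radius $R$, and $\alpha=2$. Both choices of $\sigma$ below satisfy the hypotheses of [1] for small $\epsilon$.

For $\sigma=1/2$ we have $\rho=1/\sqrt8$ and $b=1.828\ldots$. The ladders from $1$ and $\frac12$ begin
$$1,\,2,\,4,\,7,\,11,\,18,\,28,\,44\qquad\text{and}\qquad0.5,\,1.5,\,2.5,\,4.5,\,7.5,\,12.5,\,19.5,\,30.5 .$$
Since $28+b<30.5<44-b$, their constants are not congruent. By Corollary 1, for small $a$ and $\mu$ the loop of [1] converges at every large even $N$. At infinitely many odd $N$, every solution leaves $[-R,R]$, however small the gain.

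For $\sigma=14-6\sqrt5=0.5835\ldots$ we have $\rho=\rho_{\rm g}$. The ladders begin
$$1,\,2,\,4,\,7,\,12,\,20,\,33\qquad\text{and}\qquad0.5,\,1.5,\,2.5,\,4.5,\,7.5,\,12.5,\,20.5,\,33.5,$$
with matching terms half a sample apart. For small $a$ and $\mu$, Theorem 1(i) gives (14) at every sufficiently large real $N$ and every phase.

The simulation in [1] uses $\rho=\sqrt{0.7}/0.74>1$, which lies outside both Assumption 1 of [1] and the present analysis.

## VII. Conclusions

This paper characterized the thresholds below one at which discrete-time event-triggered ES converges for all fast sampling rates and dither phases, given a nonzero extremum value and small amplitude and gain. The sampling grid can leave an order-one imbalance between the two halves of a dither period, and this imbalance dominates the gradient signal. It vanishes for every grid precisely at the locking thresholds. The only such threshold in $[1/4,1)$ is $(3-\sqrt5)/2$.

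We have not determined whether $\mathcal L$ contains any threshold below $1/4$ other than $\rho_{\rm p}$. The question is whether certain fractional parts can avoid an interval forever, and it resembles Mahler's problem on the powers of $3/2$ [13]. The bound $\Omega_0(a)$ comes from compactness and is not explicit. Measurement noise, washout filters and the case $Q^*=0$ are left for future work.
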